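# A Sharp Cache-Size Threshold for Joint Routing and Caching in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Poularakis, Iosifidis and Tassiulas minimize the macrocell load of a network whose small cell base stations (SBSs) have limited storage and bandwidth. Their approximation ratios diverge as the total demand falls to the total bandwidth, even if extra bandwidth is allowed. We determine which extra resources remove this divergence. Files have equal size, bandwidths may differ between SBSs, and each user is in range of an arbitrary set of at most $d\ge2$ SBSs. The optimum uses caches of $S$ files. The algorithm may use larger caches and $\beta>1$ times each bandwidth, rounded up. Let $\sigma=\max\{d,(d-1)\beta/(\beta-1)\}$. With caches of $\lceil\sigma S\rceil$ files, the optimal load can be matched in polynomial time. With one file fewer, a finite ratio can still be achieved. With two files fewer, no finite ratio is possible unless P = NP or the whole library fits in a cache. The lower bound rests on a moving-knife argument.**

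***Index Terms*—Caching and routing, hardness of approximation, resource augmentation, small cell networks.**

## I. Introduction

A small cell base station (SBS) can relieve the macrocell base station (MBS) of a request only if it has both the requested file and spare bandwidth. Poularakis, Iosifidis and Tassiulas [1] captured these two conditions in the problem of *joint routing and caching for unsplittable requests* (JRC-UR). Its objective is the number of requests left to the MBS.

### A. Motivation

Through a reduction to facility location, [1] derives bi-criteria guarantees: the MBS load is within a factor $\alpha$ of the optimum if the bandwidths may be exceeded by a factor $\beta$. These ratios depend on the *congestion factor* $f$, the total demand divided by the total SBS bandwidth. They apply only when $f>1$, and they grow like $1/(f-1)$. So they say nothing about a network that has been dimensioned to carry its demand.

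One would like a ratio that does not depend on congestion, even at the price of more resources. NP-hardness of the exact problem does not tell us that price. We ask how much storage is needed for a given $\beta$, and whether enough bandwidth can replace extra storage altogether.

### B. Methodology and Contributions

We keep the formulation of [1], in which files have equal size while bandwidths and coverage sets are arbitrary. Suppose that each user is in range of at most $d\ge2$ SBSs. Define

$$\sigma=\max\Big\{d,\ \frac{(d-1)\beta}{\beta-1}\Big\},\tag{1}$$

with $\sigma=\infty$ when $\beta=1$. Our contributions are listed below. All lower bounds assume P ≠ NP.

- *Lower bound.* If the optimum has caches of $S$ files, then caches of $\lceil\sigma S\rceil-2$ files allow no finite ratio in polynomial time. This holds even if each enlarged cache has room for all files but one.
- *Matching algorithms.* For $\beta>1$, one more file per cache gives a finite ratio, and two more give a load no larger than the optimum.
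- *Bandwidth alone.* Without extra storage, and with more than $S$ files in the library, a finite ratio is possible exactly when $d=2$, $S=1$ and $\beta\ge2$. The same is true for equal bandwidths.
- *Congestion.* For fixed parameters below the threshold, the best ratio at congestion factor $f>1$ is $1+\Theta(1/(f-1))$. Hence the pole in the bounds of [1] cannot be removed.

Section II states the model and the main theorem. Section III proves the lower bound. Section IV gives the algorithms and the consequences for [1]. Section V discusses earlier work, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ SBSs and $I$ files of unit size. SBS $n$ can store $S_n\ge1$ files and serve $B_n$ requests, where both numbers are integers. User class $k$ makes $\lambda_{ki}$ requests for file $i$ and is in range of a set $\mathcal N_k$ of SBSs. The *overlap* of the instance is $\max_k|\mathcal N_k|$, and $\Lambda$ denotes the total number of requests.

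A *policy* fills the caches and sends each request either to the MBS or to an SBS in range that stores the file. Its *load* is the number of requests sent to the MBS. The least load of a policy that respects all $S_n$ and $B_n$ is denoted by OPT.

### B. Motivating Example

Two small configurations show where (1) comes from. First, consider one request in range of $d$ SBSs. A fractional solution may store $1/d$ of the file at each of them, while a policy must store a whole copy somewhere. This suggests the factor $d$.

Second, consider $q$ classes, each making a large number $\lambda$ of requests for the same file. All are in range of a central SBS of bandwidth $(q-1)\lambda$, and each has $d-1$ further SBSs of its own. A fractional solution removes the overload by storing a fraction $1/(q(d-1))$ of the file at each outer SBS. If $\beta$ is slightly below $q/(q-1)$, a policy must store a whole copy at one of them. This suggests the factor $q(d-1)\approx(d-1)\beta/(\beta-1)$.

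These examples concern only the rounding of fractional solutions. We will show that the same factors bind every efficient algorithm.

### C. Problem Formulation

An *$(S',\beta)$-policy* stores at most $S'$ files at each SBS and sends at most $\lceil\beta B_n\rceil$ requests to SBS $n$. OPT always refers to the original capacities. An algorithm has *ratio* $\alpha$ if its load is at most $\alpha\cdot$OPT. A *finite ratio* may depend on the instance in any way. Thus it requires only that the load be zero whenever OPT $=0$.

**Theorem 1.** *Fix integers $d\ge2$ and $1\le S\le S'<I$, and a rational $\beta\ge1$. Consider instances with $I$ files, overlap at most $d$ and $S_n=S$ for all $n$. Among polynomial-time algorithms that return $(S',\beta)$-policies:*

1. *if $S'\ge\lceil\sigma S\rceil$, some algorithm has ratio 1;*
2. *if $S'=\lceil\sigma S\rceil-1$, some algorithm has a finite ratio;*
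3. *if $S'\le\lceil\sigma S\rceil-2$, which is always so when $\beta=1$, no algorithm has a finite ratio unless P = NP.*

The theorem follows from Theorems 2–4 below. The omitted case $S'\ge I$ is solved by caching everything and computing a maximum flow.

For example, take $I=1000$, $S=30$, $d=3$ and $\beta=3/2$. Caches of 180 files match the optimum. Caches of 179 files give ratio 2, by Theorem 4. Caches of 178 files give no finite ratio unless P = NP.

## III. Reduction from Layered Label Cover

We reduce from the following problem.

**Definition 1 (Layered Label Cover).** Variables are arranged in layers $0,\dots,L$ and take labels in a finite set $\Sigma$. A constraint from a variable $w$ to a variable $w'$ in a later layer is a map $\pi_{ww'}:\Sigma\to\Sigma$. A labeling $\phi$ satisfies it if $\pi_{ww'}(\phi(w))=\phi(w')$. A *chain* consists of one variable from each layer, with a constraint between every two of them. A chain is *weakly satisfied* if at least one of its constraints is satisfied.

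**Proposition 1** ([2, Theorem 4.1], after [3])**.** *For all $L\ge1$ and $\eta>0$, there are $\Sigma$ and $\Delta$ for which the following cases are NP-hard to distinguish.*

- *YES: some labeling satisfies all constraints.*
- *NO: every labeling weakly satisfies less than an $\eta$ fraction of the chains.*

*Every variable lies in at least one and at most $\Delta$ chains.*

The last sentence is read off from the construction in [2]. Its variables are $L$-tuples of vertices, and its chains are $L$-tuples of edges, of a biregular Label Cover instance. That instance has constant degrees when it is obtained from 3SAT-5 by parallel repetition [4], [5].

**Theorem 2.** *Fix $d\ge2$, $\beta\ge1$ and integers $1\le S<m<\sigma S$. There is $\kappa>0$ such that, for instances with $m$ files, overlap at most $d$ and all $S_n=S$, it is NP-hard to distinguish between the following cases:*

- *OPT $=0$;*
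- *every $(m-1,\beta)$-policy has load at least $\kappa\sum_nB_n>0$.*

*The bandwidths take at most two values, and only one if $m<dS$.*

Part 3 of Theorem 1 follows by taking $m=S'+1$ and adding $I-m$ files that nobody requests.

### A. The Reduction

Since $m<\sigma S$, one of two cases holds.

- **Case A:** $m<dS$. Put $R=1$.
- **Case B:** $m\ge dS$ and $\beta\,(m-(d-1)S)<m$.

In Case B, put $q=Rm$ and $a=(R-1)(d-1)S$, where the integer $R\ge2$ is large enough that

$$\beta(q-a)\le q-1.\tag{2}$$

Such an $R$ exists, because

$$q-\beta(q-a)=R\big[m-\beta(m-(d-1)S)\big]-\beta(d-1)S$$

tends to infinity with $R$. Note that $a\ge1$ and $q-a\ge2$.

In both cases, define

$$c=Rm^2,\qquad t_0=1,\qquad t_{j+1}=mt_j+c,\qquad T=mt_m.$$

Take an instance from Proposition 1 with $L=m(m+1)2^m$ and $\eta=1/(2T^2)$. Let $\Gamma$ be its number of chains.

We use two patterns of subsets of $\Sigma$. In both, empty and repeated subsets are allowed.

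- A *cover* is a list of $d$ subsets whose union is $\Sigma$.
- An *array*, used only in Case B, has $q$ rows of $d-1$ subsets each. Every label must appear in at least $a$ rows.

The files are $1,\dots,m$, and every SBS has cache size $S$. The network has three kinds of components.

*Selectors.* Take a chain and pairs $(w_1,A_1),\dots,(w_m,A_m)$, where each $w_i$ is a variable of the chain and $A_i\subseteq\Sigma$. Call the list *admissible* if every labeling $\phi$ that satisfies all constraints of the chain has $\phi(w_i)\in A_i$ for at most $S$ indices $i$. Create one SBS, called a selector, for each chain and each admissible list. We say that it *carries $(w_i,A_i)$ for file $i$*.

*Cover classes.* Take a variable $w$, a file $i$ and a cover. For each entry $A$ of the cover, choose a selector that carries $(w,A)$ for file $i$. For every such choice, create a class that makes one request for $i$ and is in range of the chosen selectors.

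*Relays (Case B only).* Take a variable $w$, a file $i$ and an array. For each entry $A$, choose a selector that carries $(w,A)$ for file $i$. For every such choice, create a new SBS of bandwidth $q-a$, called a relay, and one class per row. Each of these $q$ classes makes one request for $i$. It is in range of the relay and of the selectors chosen for its row.

In the last two constructions, we say that the requests *belong to $w$*.

The overlap is at most $d$. Since $\Sigma$ and $\Delta$ are constants, the network has size $O(\Gamma)$. For the same reason, there is a constant $H\ge1$ such that each selector has at most $H$ requests in range. Give every selector bandwidth $H$. Then

$$\Lambda\le\sum_nB_n=O(\Gamma).\tag{3}$$

### B. The Reduction Proof

**Lemma 1.** *In the YES case, OPT $=0$.*

*Proof:* Let $\phi$ satisfy all constraints. A selector stores file $i$ if $\phi(w_i)\in A_i$. By admissibility it stores at most $S$ files. A relay stores the file that its classes request.

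In a cover built for $w$, some entry contains $\phi(w)$, and its selector serves the class. In an array built for $w$, at least $a$ rows contain $\phi(w)$. Selectors serve the classes of those rows, and the relay serves the at most $q-a$ others. ∎

For the converse we need a combinatorial lemma. Call a family $\mathcal F$ of subsets of $\Sigma$ *free* if no cover, and in Case B also no array, has all its entries in $\mathcal F$.

**Lemma 2.** *Let $J$ be a set of at most $m$ files. Let $E_0\subseteq\Sigma$, with $E_0=\emptyset$ if $|J|=m$. For each $i\in J$, let $\mathcal F_i$ be a free family that contains every set of size at most $|E_0|+c$. Then there are sets $A_i\notin\mathcal F_i$, for $i\in J$, such that every label lies in at most $S$ of them and every label of $E_0$ lies in at most $S-1$ of them.*

*Proof:* Assume $J\neq\emptyset$. Both cases use a discrete form of the moving knife of Dubins and Spanier [6].

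A file of $J$ is *waiting* until it has received a set. To *cut a piece* from a sequence of labels, start with a set that belongs to every $\mathcal F_i$. Add the next unused entries of the sequence, one at a time, until the set lies outside $\mathcal F_i$ for some waiting file $i$. Give the set to one such file.

The last entry added is the *cut label*. The set just before that addition is the *trimmed set*. A trimmed set belongs to $\mathcal F_i$ for every file $i$ that is still waiting.

**Case A.** Start with $E=E_0$. Perform the following round repeatedly, and stop at the moment when no file is waiting.

1. List $\Sigma\setminus E$ without repetitions. Cut $d-1$ pieces from the list, each starting from $\emptyset$.
2. Give some waiting file the complement in $\Sigma$ of the union of these $d-1$ trimmed sets.
3. Add the cut labels to $E$.

Step 1 cannot run out of labels. Suppose that it does, with file $i$ waiting. Then $\Sigma$ is covered by the following sets: at most $d-2$ trimmed sets, the unfinished piece, and the union of $E$ with the cut labels of this round. The last set has size at most $|E_0|+m$. So all these sets belong to $\mathcal F_i$, which contradicts freeness.

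The set given to a file $i$ in step 2 lies outside $\mathcal F_i$, because it forms a cover with $d-1$ members of $\mathcal F_i$.

A full round serves $d$ files, and $|J|\le dS-1$. So the process stops before step 2 of round $S$. In each earlier round, a label is given out at most once, except that a cut label of that round may be given out twice. No label is cut twice, and no label of $E_0$ is ever cut. The sets of round $S$ are disjoint, and they avoid $E_0$ and all earlier cut labels. Hence each label is given out at most $S$ times, and each label of $E_0$ at most $S-1$ times.

**Case B.** Suppose that the required sets do not exist. We perform $Rm$ rounds, starting with $E=E_0$ and adding the cut labels to $E$ after each round. Every round begins with all of $J$ waiting and produces at most $m$ cut labels. Therefore $E$, even together with the current cut labels, has size at most $|E_0|+c$ throughout.

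In one round, let $W=\Sigma\setminus E$, and write down a fixed ordering of $W$ a total of $S$ times. We divide this sequence into consecutive pieces numbered $1,\dots,m$, some of which may be empty. The $S$ pieces numbered

$$1,\quad 1+(d-1),\quad\dots,\quad 1+(S-1)(d-1)$$

are *marked*. The set of a marked piece starts from $E$, and the set of any other piece starts from $\emptyset$. If $|J|<m$, piece 1 takes no entries and is given to no file. The remaining pieces are cut in order.

Suppose that every file receives a set. Then each label of $W$ is given out at most $S$ times, and so is each label of $E$. When $|J|<m$, labels of $E$ are given out at most $S-1$ times. These would be the required sets.

So the sequence runs out while some file $i$ is waiting. Call one such file the *survivor* of the round. The unfinished piece, which may be empty, has number at most $m$. Let all later pieces take no entries. Define $Z_j$ to be the trimmed set of piece $j$ if that piece was given to a file, and its whole set otherwise. Then

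$$Z_1,\dots,Z_m\in\mathcal F_i.$$

Let $C\subseteq W$ be the set of cut labels of the round. Form the $m$ rows $(Z_j,\dots,Z_{j+d-2})$, with indices modulo $m$. We claim that

$$\text{every label outside }C\text{ appears in }(d-1)S\text{ of these rows.}\tag{4}$$

Marked pieces are at cyclic distance at least $d-1$ from each other, since $m\ge(d-1)S$. So no row contains two of them, and (4) holds for the labels of $E$.

For the labels of $W$, view the sequence as a cycle of period $|W|$. The pieces of one row form an arc of this cycle. If some arc had at least $|W|$ entries, it would contain every label of $W$. Its row together with $E\cup C$ would then be a cover in $\mathcal F_i$, which is impossible. So every arc is shorter than $|W|$ and contains each label at most once. A label of $W\setminus C$ has $S$ occurrences, none of them is trimmed, and each lies in $d-1$ arcs. This proves (4).

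Some file $i$ is the survivor of at least $R$ rounds. Take the $q=Rm$ rows from $R$ of those rounds. A label is cut in at most one round, because it then joins $E$. By (4), each label appears in at least $(R-1)(d-1)S=a$ of these rows. They form an array in $\mathcal F_i$, which contradicts freeness. ∎

**Lemma 3.** *In the NO case, every $(m-1,\beta)$-policy has load at least $\Gamma/(2\Delta)$.*

*Proof:* Suppose that some policy has a smaller load. Call a variable *good* if no request belonging to it goes to the MBS. Fewer than $\Gamma/(2\Delta)$ variables fail to be good. So at least half of the chains contain only good variables.

*Step 1: missed sets.* Let $\mathcal F_i(w)$ consist of the sets $A$ for which some selector carries $(w,A)$ for file $i$ but does not store $i$.

If $w$ is good, then $\mathcal F_i(w)$ is free. Indeed, a cover in $\mathcal F_i(w)$ would give a class with no copy of its file in range. An array in $\mathcal F_i(w)$ would give $q$ requests that only one relay can serve. By (2), that relay serves at most $q-1$ requests.

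*Step 2: short lists.* For a good variable $w$, let $G_j(w)$ be the set of files $i$ for which some set of size at most $t_j$ lies outside $\mathcal F_i(w)$. These sets of files increase with $j$. So there is $j\in\{0,\dots,m\}$ with $G_j(w)=G_{j+1}(w)$. Fix such a $j$, and call $(j,G_j(w))$ the *type* of $w$.

For each $i\in G_j(w)$, fix a set $A_i(w)\notin\mathcal F_i(w)$ of size at most $t_j$. Let $D(w)$ be the union of these sets. Then $|D(w)|\le T$.

*Step 3: agreement.* We claim that every chain of good variables contains a variable $w$ and a later variable $w'$ with

$$\pi_{ww'}(D(w))\cap D(w')\ne\emptyset.\tag{5}$$

Suppose that some such chain does not. There are at most $(m+1)2^m$ types. By the choice of $L$, the chain contains variables $v_1,\dots,v_m,v$, in this order, with a common type $(j,G)$. Put

$$J=\{1,\dots,m\}\setminus G,\qquad E_0=\bigcup_{i\in G}\pi_{v_iv}\big(A_i(v_i)\big).$$

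If $|J|=m$, then $E_0$ is empty. For $i\in J$, the family $\mathcal F_i(v)$ contains all sets of size at most $t_{j+1}$, and $t_{j+1}\ge|E_0|+c$. So Lemma 2 gives sets $A_i\notin\mathcal F_i(v)$ for $i\in J$.

Consider the list that uses $(v_i,A_i(v_i))$ for $i\in G$ and $(v,A_i)$ for $i\in J$. Let $\phi$ satisfy the constraints of the chain. Since (5) fails, at most one $i\in G$ has $\phi(v_i)\in A_i(v_i)$.

- If there is one, then $\phi(v)\in E_0$, so at most $S-1$ of the sets $A_i$ with $i\in J$ contain $\phi(v)$.
- If there is none, at most $S$ of those sets contain $\phi(v)$.

The list is therefore admissible and defines a selector. Each of its sets lies outside the corresponding family, so this selector stores all $m$ files. Its cache holds only $m-1$, which proves the claim.

*Step 4: decoding.* Independently label each good variable $w$ with a uniformly random element of $D(w)$, if that set is nonempty. Label all other variables arbitrarily. By (5), each chain of good variables is weakly satisfied with probability at least $1/T^2$. So some labeling weakly satisfies at least a $1/(2T^2)=\eta$ fraction of the chains. This contradicts the NO case. ∎

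Lemmas 1 and 3, together with (3), prove Theorem 2.

## IV. Approximation Algorithms

The algorithms allow unequal cache sizes. Let $\beta>1$, and let the overlap be at most $d$. Definition (1) gives

$$\frac d\sigma\le1,\qquad \frac1\beta+\frac{d-1}{\sigma}\le1.\tag{6}$$

Write $r=(k,i)$ for a *request type*, and put $\lambda_r=\lambda_{ki}$. The linear relaxation of JRC-UR has caching variables $x_{ni}\in[0,1]$ and shares $y_{rn}\ge0$ for $n\in\mathcal N_k$:

$$
\begin{aligned}
\min\ &\sum_r\lambda_rz_r,\qquad\text{where } z_r=1-\sum_ny_{rn}\ge0,\\
\text{s.t. }&\sum_ix_{ni}\le S_n,\qquad \sum_r\lambda_ry_{rn}\le B_n,\qquad y_{rn}\le x_{ni}.
\end{aligned}\tag{7}
$$

Its value is at most OPT. Once the caches are fixed, routing is a maximum flow problem with integer capacities $\lambda_r$ and $\lceil\beta B_n\rceil$. It therefore suffices to give integral caches and a fractional routing.

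### A. Matching the Optimum

**Theorem 3.** *A policy with caches $\lceil\sigma S_n\rceil$, bandwidths $\lceil\beta B_n\rceil$ and load at most the value of (7) can be found in deterministic polynomial time.*

*Proof:* Solve (7). Call a pair $(n,i)$ *heavy* if $x_{ni}\ge1/\sigma$, and *light* if $0<x_{ni}<1/\sigma$. Let $Y_r$ be the total share of type $r$ on heavy pairs. Call $r$ *complete* if $Y_r\ge1/\beta$.

For a light pair $(n,i)$ and each incomplete type $r$ for file $i$ in range of $n$, put

$$p_{ni}=\sigma x_{ni}<1,\qquad u_{rn}=\frac{y_{rn}}{p_{ni}}\le\frac1\sigma.$$

Let $b_{ni}$ be the sum of $\lambda_ru_{rn}$ over those types.

*Caching.* At SBS $n$, let $P_n$ be the sum of $p_{ni}$ over its light files. Let $U_n$ consist of the $\lceil P_n\rceil$ light files with the largest $b_{ni}$. Store $U_n$ and all heavy files. If there are $h_n$ heavy files, then $h_n+P_n\le\sigma S_n$. So at most $\lceil\sigma S_n\rceil$ files are stored.

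Since every $p_{ni}$ is at most 1, the choice of $U_n$ gives $\sum_{i\in U_n}b_{ni}\ge\sum_{i\text{ light}}p_{ni}b_{ni}$. Hence there is $\xi_n\in[0,1]$ with

$$\xi_n\sum_{i\in U_n}b_{ni}=\sum_{i\text{ light}}p_{ni}b_{ni}.\tag{8}$$

The right side is exactly the traffic of incomplete types that the fractional solution sends to the light pairs of $n$.

*Routing.* A complete type uses shares $y_{rn}/Y_r$ on its heavy pairs and nothing else. An incomplete type keeps its shares on heavy pairs, and uses $\xi_nu_{rn}$ on each stored light pair.

The shares of a complete type sum to 1. For an incomplete type, they sum to at most $1/\beta+(d-1)/\sigma$ if it has a heavy pair, and to at most $d/\sigma$ otherwise. By (6), both bounds are at most 1.

Heavy shares grow by a factor of at most $\beta$. By (8), the light traffic of an SBS does not grow. So SBS $n$ serves at most $\beta B_n$ requests.

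Finally, complete types are served in full. By (8), the total service of the incomplete types is unchanged. So the load does not increase. ∎

### B. One File Fewer

**Theorem 4.** *With caches $\lceil\sigma S_n\rceil-1$ and bandwidths $\lceil\beta B_n\rceil$, the following ratios can be achieved:*

1. *if $1<\beta<d$, ratio $(d-1)\beta/(d-\beta)$ in deterministic polynomial time;*
2. *if $\beta\ge d$, ratio $\Lambda$ in deterministic polynomial time, and ratio $\max\{d,4(NI)^2\}$ in expected polynomial time.*

*Proof:* Take a feasible point of (7) with value at most OPT. Store file $i$ at SBS $n$ if $x_{ni}>1/\sigma$. Fewer than $\sigma S_n$ files qualify, so they fit. Let $Y_r$ be the total share of type $r$ on stored pairs. Multiply those shares by $\min\{\beta,1/Y_r\}$, and drop all other shares.

Suppose that every pair that is not stored has $x_{ni}\le1/d-\delta$, for some $\delta>0$. There are two kinds of types.

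- If $r$ has a stored copy in range, then $Y_r\ge1-z_r-(d-1)/\sigma\ge1/\beta-z_r$. Its unserved fraction is at most $\beta z_r$.
- Otherwise $z_r\ge d\delta$, and its unserved fraction is $1\le z_r/(d\delta)$.

So the ratio is at most $\max\{\beta,1/(d\delta)\}$. If $\beta<d$, then $\sigma>d$, and $\delta=1/d-1/\sigma$ proves part 1.

For part 2 we may take $\beta=\sigma=d$. We need a point whose caching variables avoid the value $1/d$. Number the pairs $e=1,\dots,V$, where $V=NI$. For each $e$, solve (7) once with $x_e=0$ and once with $x_e=1$. Let $(x^e,y^e)$ be the better solution. Its value is at most OPT.

Average these solutions with positive weights $\omega_1,\dots,\omega_V$. The average has value at most OPT, and it satisfies

$$x_e-\frac1d=\frac{F_e}{\sum_g\omega_g},\qquad\text{where } F_e=\sum_g\omega_g\Big(x^g_e-\frac1d\Big).$$

The coefficient of $\omega_e$ in $F_e$ has absolute value at least $1/d$.

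For the deterministic algorithm, take $\omega_g=\tau^g$. Each $F_e$ is then a nonzero polynomial in $\tau$ of degree at most $V$. Some $\tau\in\{1,\dots,V^2+1\}$ makes all of them nonzero, which gives $\delta>0$. So the load is zero when OPT $=0$, and it is at most $\Lambda\cdot$OPT otherwise.

For the randomized algorithm, draw the weights independently and uniformly from $\{1,\dots,2V\}$. Given the other weights, at most one value of $\omega_e$ makes $|F_e|<1/(2d)$. So with probability at least $1/2$, all $|F_e|$ are at least $1/(2d)$. Repeat until this happens, and take $\delta=1/(4dV^2)$. ∎

### C. Bandwidth Alone and Equal Bandwidths

The guarantees of [1] enlarge only the bandwidths, and they are stronger when all $B_n$ are equal. The first part of the next corollary settles when a finite ratio is possible in that setting.

**Corollary 1.** *Assume P ≠ NP, and consider the instances and algorithms of Theorem 1.*

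1. *For $S'=S$, a finite ratio is possible if and only if $d=2$, $S=1$ and $\beta\ge2$. This remains true when all bandwidths are equal.*
2. *For every $S'<I$, there is $\beta>1$ for which no finite ratio is possible, even when all bandwidths are equal.*

*Proof:* The condition $S\ge\lceil\sigma S\rceil-1$ means $\sigma S\le S+1$. It holds exactly when $d=2$, $S=1$ and $\beta\ge2$. It remains to make the bandwidths equal in the hard cases. If $(d,S)\ne(2,1)$, then $m=S+1<dS$, and Theorem 2 already gives equal bandwidths.

So let $d=m=2$, $S=1$ and $\beta<2$. Each relay class is in range of one selector $h$. For each such class, make the following changes.

- Create SBSs $h'$ and $h''$ with cache size 1, and put $h''$ in its range in place of $h$.
- Add one class in range of $\{h,h'\}$ and one in range of $\{h',h''\}$. Each requests both files once.
- Raise the demand of the relay class to $H$.

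Give every SBS bandwidth $(q-a)H$, which is at least $2H$.

In the YES case, fill any empty selector cache arbitrarily. Let $h''$ store the same file as $h$, and let $h'$ store the other file. Then $h$, $h'$ and $h''$ serve at most $H$, $2$ and $H+1$ requests, and the load is zero.

Conversely, zero load forces $h''$ to store the same file as $h$. By (2), a relay cannot serve all of its $qH$ requests. So the proof of Lemma 3 excludes zero load in the NO case.

For part 2, use the reduction for $m=S'+1$ and $\beta=1$. Case A needs no change. In Case B, take $H\ge q$. Give each relay bandwidth $H$ and a private class with $H-(q-a)$ requests for its file. Then double all demands and bandwidths, and put $\beta=1+1/(2H)$. A relay that gets no help faces $2(H+a)$ requests and can serve only $2H+1$. Hence the proofs of Lemmas 1 and 3 still apply. ∎

### D. The Dependence on Congestion

Let $f=\Lambda/\sum_nB_n>1$. Then OPT $\ge(1-1/f)\Lambda$, so even sending every request to the MBS has ratio $1+1/(f-1)$. Below the threshold, only the constant in the numerator can be improved.

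**Corollary 2.** *For fixed parameters as in Theorem 2, there is $\kappa'>0$ with the following property. For every rational $f>1$, it is NP-hard to find an $(m-1,\beta)$-policy with ratio less than $1+\kappa'/(f-1)$ on instances with $m$ files, caches of size $S$, overlap at most $d$ and congestion factor $f$.*

*Proof:* Take an instance from Theorem 2, with total bandwidth $C_0$. For each SBS $n$ and file $i$, add a *filler* class in range of $n$ that makes $B_n$ requests for $i$. By (3), the total demand is now some $\Lambda_1\le(m+1)C_0$.

Make $m$ copies of this instance, renaming the files by the $m$ cyclic shifts. Add SBSs $g_1,\dots,g_m$, each with cache size $S$ and bandwidth $\Lambda_1-C_0$. Put $g_i$ in range of all fillers for file $i$. The total demand and the total bandwidth now both equal $C=m\Lambda_1$.

In the YES case, let each original SBS store at least one file and use its remaining bandwidth on one of its own fillers. This leaves $\Lambda_1-C_0$ filler requests in each copy. Use the same policy, shifted, in all copies. Then exactly $\Lambda_1-C_0$ requests remain for each file $i$, and $g_i$ serves them. The load is zero.

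In the NO case, the original classes still create a load of at least $m\kappa C_0\ge\kappa'C$, where $\kappa'=\kappa/(m+1)$.

Take enough disjoint copies of the whole network that $(f-1)C$ is an integer, where $C$ again denotes the total bandwidth. Add $(f-1)C$ requests that are in range of no SBS. The congestion factor is now $f$. In the YES case OPT $=(f-1)C$. In the NO case, every $(m-1,\beta)$-policy has load at least $(f-1+\kappa')C$. ∎

## V. Related Work

Most guarantees for small cell caching concern the demand that is served. Without bandwidth limits, Shanmugam *et al.* [7] obtain the factor $1-(1-1/d)^d$. Fleischer *et al.* [8] obtain an essentially tight $1-1/e$ for distributed caching with bandwidth limits. Such factors do not bound the MBS load relative to its optimum. The complexity of exact solutions is studied in [1], [7], [9], and the parameterized complexity of caching in [10], [11]. Those results do not give the algorithm larger caches.

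The closest caching result that we know is by Poularakis *et al.* [12], for a more general service placement model. Their randomized rounding matches the fractional optimum in expectation. Its bounds on the storage and bandwidth violations are 4 plus logarithmic terms, and its analysis assumes a density condition on the fractional solution. Theorem 3 assumes bounded overlap instead. It is deterministic and allows every $\beta>1$, and its cache size is within one file of the best possible unless P = NP.

The second term of (1) has appeared as an upper bound for a different problem. For capacitated vertex cover in hypergraphs of rank $d$, Kao, Tu and Lee [13] obtain cost ratio $(d-1)\beta/(\beta-1)$ when multiplicities grow by a factor $\beta\ge2$. Grandoni *et al.* [14] obtain cost ratio 2 in graphs with doubled capacities. Those results bound one global cost. Here every SBS has its own budget, requests may go unserved, and the threshold is located to a single file. Our relay is modeled on the gadget of Chuzhoy and Naor [15]. Scaling up the large fractional values is the filtering idea of Lin and Vitter [16].

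Our lower bound builds on promise constraint satisfaction. The boundary $m=dS$ of Case A corresponds to the threshold of Austrin, Guruswami and Håstad [17] for $d=2$, and to that of Brandts, Wrochna and Živný [2] for general $d$. Both papers also give algorithms at the boundary. The small sets in Lemma 3 play the role of the smug sets of [2], and the pigeonhole argument over layers goes back to [18]. For $d=2$, selectors and relays resemble symmetric Boolean promise constraints, which were classified in [19]. For $d>2$, the relay constraint is not symmetric. In addition, each selector joins different files, while each relay involves only one. Lemma 2 handles both features with a library of just $S'+1$ files.

## VI. Conclusion

For overlap at most $d\ge2$ and bandwidth factor $\beta$, the smallest cache size that allows a finite polynomial-time ratio for JRC-UR is $\min\{I,\lceil\sigma S\rceil-1\}$, assuming P ≠ NP. One more file per cache suffices to match the optimum. Below this size, the dependence on $1/(f-1)$ found in [1] is unavoidable.

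Our hard instances use arbitrary coverage sets, so the threshold may be lower for disks in the plane. We also leave open the exact threshold for equal bandwidths when $1<\beta<d$, and the best ratio at the critical cache size.
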